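# Attainable Knowledge from Independent Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumov and Tao distinguish knowledge obtained from finitely many pieces of evidence from knowledge obtained from all of them. This paper adds a modality for countably many pieces and asks which laws hold when the pieces are independent, like the rooms of their Grand Hotel. One new interaction axiom gives a decidable system that is sound for independent evidence. The system is complete, in ZFC, if each piece of evidence may have countably many outcomes. The main technical result is that, if each piece has two outcomes or finitely many, then the system is complete exactly when the reaping number or the dominating number equals $\aleph_1$.

## 1 Introduction

Some facts can be verified by a finite inspection, and others require the whole body of evidence. Naumov and Tao [12] call the first kind of knowledge *attainable* and the second *omniscience*. They denote the two by modalities $\mathsf A$ and $\mathsf O$ and axiomatize them for arbitrary bodies of evidence.

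Their examples concern two hotels with infinitely many rooms. In the first, each room is vacant or occupied, and every combination is possible. In the second, bedbugs in any one room drive the guests out of all rooms. Thus the pieces of evidence are independent in the first hotel but not in the second. In this paper we ask what independence contributes to the logic of knowledge.

With $\mathsf A$ and $\mathsf O$ alone it contributes nothing (Remark 1). We therefore add a modality $\mathsf C$ for knowledge obtained from *countably many* pieces of evidence.

### 1.1 Grand Hotel Example

Write $\hat{\mathsf A}$ for $\neg\mathsf A\neg$, and consider the principle

$$\hat{\mathsf A}\mathsf C\varphi\to\mathsf C\hat{\mathsf A}\varphi. \tag{1}$$

Suppose that no finite inspection rules out that $\varphi$ is countably verifiable. Then, according to (1), a countable inspection establishes that no finite inspection refutes $\varphi$.

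The principle fails in a bedbug hotel with uncountably many rooms. Let the hotel be empty and clean, and let $\varphi$ be "there is a guest". After a finite inspection, a guest might still be found in another room. So $\hat{\mathsf A}\mathsf C\varphi$ is true. After a countable inspection, bedbugs might still be found in another room, and that one room would refute $\varphi$. So $\mathsf C\hat{\mathsf A}\varphi$ is false.

When the rooms are independent, principle (1) is valid. We call it Confluence.

### 1.2 Logical System

Our system consists of the axioms of [12], the S4 axioms for $\mathsf C$, the implications $\mathsf A\varphi\to\mathsf C\varphi$ and $\mathsf C\varphi\to\mathsf O\varphi$, and Confluence. Completeness always refers to single formulae. We prove the following.

1. The system is decidable. It is sound for independent evidence, and complete for independent evidence with at most countably many outcomes per piece (Theorems 1–3).
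2. For hotels with independent two-state rooms, the system is complete **if and only if** $\min\{\mathfrak r,\mathfrak d\}=\aleph_1$, where $\mathfrak r$ and $\mathfrak d$ are the reaping and dominating numbers. The same holds for rooms with finitely many states (Theorem 4).
3. There is a formula that is valid in a hotel with independent two-state rooms exactly when the hotel has fewer than $\min\{\mathfrak r,\mathfrak d\}$ rooms (Theorem 5).

In particular, the propositional logic of the Grand Hotel under the Continuum Hypothesis differs from its logic under Martin's Axiom with $2^{\aleph_0}>\aleph_1$.

### 1.3 Related Work

Modality $\mathsf A$ is an interior operator in the sense of McKinsey and Tarski [11]. Logics that grade knowledge by the amount or cost of evidence are studied in [3, 10], for general evidence structures.

Set theory is known to affect other modal completeness questions. Blass [5] showed this for provability logic interpreted by club filters. Bezhanishvili, Bezhanishvili, Lucero-Bryan, and van Mill [4] showed that the logic of the four-element diamond is the logic of a normal space if and only if a measurable cardinal exists. We know of no earlier axiomatization of the product and $G_\delta$ topologies of Cantor cubes taken together, which is the topological content of our question.

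Three ingredients come from elsewhere. Lemmas 2 and 8 are closing-off arguments of the kind behind Efimov's theorem on unions of $G_\delta$ sets in Cantor cubes [8]. Lemma 9 adapts the argument that the finitely reaping number is $\min\{\mathfrak r,\mathfrak d\}$; see Kamburelis and Węglorz [9] and Brendle [7]. We also use a theorem of Aubrey [2], stated in Section 2.

### 1.4 Outline

Sections 2 and 3 give the semantics and the axioms. Section 4 proves soundness. Section 5 builds a finite canonical model, and Section 6 converts it into an independent evidence model. Section 7 shows that the cardinal assumption is necessary. Section 8 concludes.

## 2 Syntax and Semantics

**Definition 1.** Formulae are given by the grammar
$$\varphi:=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf A\varphi\mid\mathsf C\varphi\mid\mathsf O\varphi.$$
We write $\hat{\mathsf A}$ for $\neg\mathsf A\neg$ and $\hat{\mathsf C}$ for $\neg\mathsf C\neg$.

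As in [12], an *evidence model* consists of a set $W$ of worlds, a set $E$ of pieces of evidence, an equivalence relation $\sim_e$ on $W$ for each $e\in E$, and a valuation. We write $w\sim_Fu$ if $w\sim_eu$ for all $e\in F$. We also call the elements of $E$ *rooms*.

**Definition 2.** Satisfaction has the usual propositional clauses, and

1. $w\Vdash\mathsf A\varphi$ if there is a finite $F\subseteq E$ such that $u\Vdash\varphi$ whenever $w\sim_Fu$;
2. $w\Vdash\mathsf C\varphi$ if there is such an $F$ that is at most countable;
3. $w\Vdash\mathsf O\varphi$ if $u\Vdash\varphi$ whenever $w\sim_Eu$.

The *outcomes* of room $e$ are the classes of $\sim_e$. Let $\Pi=\prod_{e\in E}W/{\sim_e}$. The *record* $\mathrm{rec}(w)\in\Pi$ lists the outcomes at world $w$.

**Definition 3.** A model is *independent* if $\mathrm{rec}:W\to\Pi$ is onto. An independent model is *finitary* if each room has finitely many outcomes. It is a *hotel model* if each room has exactly two.

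On any product of sets, let $\tau_0$, $\tau_1$, and $\tau_2$ be the topologies whose basic open sets fix finitely many, countably many, and at most $\aleph_1$ coordinates, respectively. Their closure operators are $\mathrm{cl}_0$, $\mathrm{cl}_1$, and $\mathrm{cl}_2$. Unqualified topological terms refer to $\tau_0$. The *$J$-splice* of points $x$ and $y$ is the point that agrees with $x$ on $J$ and with $y$ elsewhere.

In an independent model, a formula *defines* $X\subseteq\Pi$ if it is true exactly at the worlds with record in $X$. For any $\varphi$, put $Y=\{\mathrm{rec}(w):w\Vdash\varphi\}$. Then $\hat{\mathsf A}\varphi$ defines $\mathrm{cl}_0Y$ and $\hat{\mathsf C}\varphi$ defines $\mathrm{cl}_1Y$. Consequently $\mathsf C\varphi$ always defines a $\tau_1$-open set.

We use three uncountable cardinals; see [6].

- $\mathfrak d$ is the least size of a family in $\omega^\omega$ such that every function is eventually dominated by a member. It is also the least number of compact sets that cover $\omega^\omega$.
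- $\mathfrak r$ is the least size of a family of infinite subsets of $\omega$ such that no single set splits every member into two infinite parts.
- $\mathfrak u$ is the least size of a base of a nonprincipal ultrafilter on $\omega$.

One has $\mathfrak r\le\mathfrak u$, and Aubrey [2] proved that $\mathfrak r\ge\min\{\mathfrak u,\mathfrak d\}$. Throughout the paper,
$$\mu=\min\{\mathfrak r,\mathfrak d\}=\min\{\mathfrak u,\mathfrak d\}.$$
The Continuum Hypothesis implies $\mu=\aleph_1$. Martin's Axiom implies $\mu=2^{\aleph_0}$.

## 3 Axioms

Besides the propositional tautologies, the system has the following axioms.

1. Truth: $\mathsf O\varphi\to\varphi$.
2. Positive Introspection: $\mathsf A\varphi\to\mathsf A\mathsf A\varphi$ and $\mathsf C\varphi\to\mathsf C\mathsf C\varphi$.
3. Negative Introspection: $\neg\mathsf O\varphi\to\mathsf O\neg\mathsf O\varphi$.
4. Distributivity: $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$ for $\Box\in\{\mathsf A,\mathsf C,\mathsf O\}$.
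5. Monotonicity: $\mathsf A\varphi\to\mathsf C\varphi$ and $\mathsf C\varphi\to\mathsf O\varphi$.
6. Confluence: $\hat{\mathsf A}\mathsf C\varphi\to\mathsf C\hat{\mathsf A}\varphi$.

The rules are Modus Ponens and Necessitation for $\mathsf A$. By Monotonicity, $\mathsf A$ and $\mathsf C$ are S4 modalities and $\mathsf O$ is an S5 modality.

**Lemma 1.** $\vdash\chi\to\mathsf C\chi$ if $\chi$ has the form $\mathsf A\psi$, $\mathsf C\psi$, or $\hat{\mathsf A}\mathsf C\psi$.

*Proof.* The first two cases follow from Positive Introspection and Monotonicity. For the third, Positive Introspection gives $\vdash\hat{\mathsf A}\mathsf C\psi\to\hat{\mathsf A}\mathsf C\mathsf C\psi$. Now apply Confluence to $\mathsf C\psi$. ∎

## 4 Soundness

**Theorem 1.** If $\vdash\varphi$, then $\varphi$ is true at every world of every independent model.

Axioms 1–5 and the rules are sound in all evidence models. The arguments of [12] apply, with "countable" in place of "finite" for $\mathsf C$. For Confluence we need one lemma.

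**Lemma 2.** If $G\subseteq\Pi$ is $\tau_1$-open, then so is $\mathrm{cl}_0G$.

*Proof.* Let $x\in\mathrm{cl}_0G$. Define countable sets $\varnothing=J_0\subseteq J_1\subseteq\cdots$ as follows. For each finite $F\subseteq J_n$, choose $g_F\in G$ that agrees with $x$ on $F$. Put into $J_{n+1}$ countably many rooms such that agreement with $g_F$ on them implies membership in $G$. Let $J=\bigcup_nJ_n$.

Suppose that $y$ agrees with $x$ on $J$ and that $F$ is finite. The $J$-splice of $g_{F\cap J}$ and $y$ lies in $G$ and agrees with $y$ on $F$. Hence $y\in\mathrm{cl}_0G$. ∎

By the lemma, $\hat{\mathsf A}\mathsf C\varphi$ defines a $\tau_1$-open set. It therefore implies $\mathsf C\hat{\mathsf A}\mathsf C\varphi$, and hence $\mathsf C\hat{\mathsf A}\varphi$. This proves Theorem 1.

## 5 Finite Canonical Model

In a preorder $\preceq$, call a point $m$ *final* if $m\preceq v$ implies $v\preceq m$.

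**Definition 4.** A *confluent frame* is a finite set $V$ with preorders $\le$ and $\preceq$ and an equivalence relation $\approx$, such that ${\approx}\subseteq{\preceq}\subseteq{\le}$ and
$$\text{if } b\preceq v,\ \ b\le m,\ \text{ and } m \text{ is } {\preceq}\text{-final, then } v\le m. \tag{2}$$
Modalities $\mathsf A$, $\mathsf C$, and $\mathsf O$ are interpreted by $\le$, $\preceq$, and $\approx$, respectively.

**Theorem 2.** A formula is a theorem if and only if it is valid in all confluent frames. A non-theorem with $n$ subformulae fails in a confluent frame with at most $2^{n+2^n}$ points. Hence the system is decidable.

*Proof.* For soundness, only Confluence needs checking. Let $b\le b'\Vdash\mathsf C\varphi$, and choose a final $m\succeq b'$. Then $m\Vdash\varphi$ and $b\le m$. By (2), every $v\succeq b$ satisfies $\hat{\mathsf A}\varphi$.

For the converse, let $\Sigma$ be the set of subformulae of a non-theorem. Let $\Sigma'$ consist of the members of $\Sigma$ that begin with $\mathsf A$ or $\mathsf C$. For $T\subseteq\Sigma'$, put
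$$\gamma_T=\bigwedge_{\chi\in T}\chi\wedge\bigwedge_{\chi\in\Sigma'\setminus T}\neg\chi,\qquad \zeta_T=\mathsf A\neg\mathsf C\gamma_T,$$
and let $\Delta$ be the set of all $\zeta_T$. Define three relations on maximal consistent sets:

- $x\le y$ if each member of $x\cap(\Sigma\cup\Delta)$ that begins with $\mathsf A$ belongs to $y$;
- $x\preceq y$ if $x\cap\Sigma'\subseteq y$ and $x\cap\Delta=y\cap\Delta$;
- $x\approx y$ if $x$ and $y$ agree on $\Delta$ and on the members of $\Sigma$ that begin with a modality.

Identify sets that agree on $\Sigma\cup\Delta$. The relations descend to the finite quotient and satisfy ${\approx}\subseteq{\preceq}\subseteq{\le}$.

They contain the usual canonical relations $R_{\mathsf A}$, $R_{\mathsf C}$, and $R_{\mathsf O}$, respectively. For $R_{\mathsf A}$ this is Positive Introspection, and for $R_{\mathsf C}$ it is Lemma 1. For $R_{\mathsf O}$, use its symmetry and the fact that $\vdash\chi\to\mathsf O\chi$ whenever $\chi$ begins with a modality.

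Conversely, if $\Box\psi\in x\cap\Sigma$ and $y$ is a successor of $x$ in the relation for $\Box$, then $\Box\psi\in y$, so $\psi\in y$. The usual induction now shows that a member of $\Sigma$ is true at $x$ exactly when it belongs to $x$.

It remains to verify (2). Let $b\preceq v$ and $b\le m$ with $m$ final, and put $T=m\cap\Sigma'$. By finality, every $R_{\mathsf C}$-successor of $m$ contains $\gamma_T$. Thus $\mathsf C\gamma_T\in m$, so $\zeta_T\notin m$. It follows that $\zeta_T\notin b$, and then that $\zeta_T\notin v$.

Hence some $R_{\mathsf A}$-successor of $v$ contains $\mathsf C\gamma_T$, and therefore $\gamma_T$. Each $\mathsf A\psi\in v\cap\Sigma$ belongs to that successor, hence to $T$, hence to $m$. Also $v\cap\Delta=b\cap\Delta\subseteq m$. Therefore $v\le m$. ∎

## 6 Completeness

**Theorem 3.** Suppose that $\nvdash\varphi$.

1. Formula $\varphi$ fails in an independent model with $\aleph_1$ rooms, each having at most countably many outcomes.
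2. If $\mu=\aleph_1$, then $\varphi$ fails in a hotel model with $\aleph_1$ rooms.

One construction proves both parts. All set theory is confined to the choice of the following object.

### 6.1 Selectors

**Definition 5.** Let $\Omega$ be $2$ or $\omega$. A *selector of length $\kappa$ over $\Omega$* consists of

- an ultrafilter $U_a$ on $\omega$, possibly principal, for each $a\in2^\omega$, and
- a set $N_\alpha\subseteq\omega$ and a closed set $Z_\alpha\subseteq2^\omega\times\Omega^\omega$ for each $\alpha<\kappa$.

Writing $P_\alpha$ for the projection of $Z_\alpha$ to $2^\omega$, we require:

- **(S1)** If $a\in P_\alpha$, then $N_\alpha\in U_a$.
- **(S2)** If $N\in U_a$, then $a\in P_\alpha$ and $N_\alpha\subseteq N$ for uncountably many $\alpha$.
- **(S3)** For each $j<\omega$, the set of all $a$ with $\{n:n\ge j\}\in U_a$ is dense.

**Lemma 3.** There is a selector of length $\omega_1$ over $\omega$, and one of length $\mu$ over $2$.

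*Proof.* In each case below, we list every pair $(P,N)$ uncountably often. For closed $P$ we take $Z=P\times\Omega^\omega$.

Let $Q=\{a_1,a_2,\dots\}$ be a countable dense subset of $2^\omega$, listed without repetition. Let $U_{a_n}$ be principal at $n$, and let $U_a$ be principal at $0$ for $a\notin Q$. The set $2^\omega\setminus Q$ is homeomorphic to $\omega^\omega$.

Over $\omega$, use the pairs $(\{a_n\},\{n\})$ and the pair $(2^\omega\setminus Q,\{0\})$. For the last pair, $Z$ is the graph of a homeomorphism, viewed as a closed subset of $2^\omega\times\omega^\omega$.

Over $2$, if $\mu=\mathfrak d$, replace the last pair by the pairs $(P,\{0\})$, where $P$ ranges over $\mathfrak d$ compact sets with union $2^\omega\setminus Q$.

If $\mu=\mathfrak u$, instead let every $U_a$ be one fixed nonprincipal ultrafilter with a base of size $\mathfrak u$. Use the pairs $(2^\omega,N)$ for $N$ in that base. ∎

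### 6.2 Morphisms

Fix a selector of length $\omega_1$ over $\Omega$ and a confluent frame $V$. Until Section 6.5, assume that $\preceq$ is antisymmetric. Let $M$ be the set of its maximal points. For each $v$, choose $v^*\in M$ with $v\preceq v^*$.

**Definition 6.** Let $K$ be a subset of a product and let $R$ be a preorder on $V$. A map $f:K\to V$ is a *$(\tau_i,R)$-morphism* if, for each $x\in K$:

- **(forth)** $f(x)\,R\,f(x')$ for all $x'\in K$ in some $\tau_i$-neighborhood of $x$;
- **(back)** if $f(x)\,R\,v$, then each $\tau_i$-neighborhood of $x$ contains some $x'\in K$ with $f(x')=v$.

**Lemma 4.** Let $K$ be a nonempty closed subset of a product with $\aleph_1$ factors. Every $(\tau_1,\preceq)$-morphism $h$ on $K$ extends to a $(\tau_1,\preceq)$-morphism on the whole product whose values outside $K$ have the form $h(x)^*$ with $x\in K$.

*Proof.* Index the factors by $\omega_1$. For $y\notin K$, consider the least ordinal at which the restriction of $y$ has no extension in $K$. Since $K$ is nonempty and closed, this ordinal is a countable successor $\beta+1$. Choose $r(y)\in K$ extending $y{\restriction}\beta$ and depending only on $y{\restriction}\beta$. Give $y$ the value $h(r(y))^*$.

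Outside $K$, the extension is $\tau_1$-locally constant with maximal values, so both conditions hold there. At $x\in K$, the back condition is inherited from $h$.

For the forth condition at $x$, choose $\gamma<\omega_1$ such that $h(x)\preceq h(x')$ whenever $x'\in K$ agrees with $x$ below $\gamma$. If $y\notin K$ agrees with $x$ below $\gamma$, then its ordinal $\beta$ is at least $\gamma$. Hence $h(x)\preceq h(r(y))\preceq h(r(y))^*$. ∎

### 6.3 One Cluster

A *cluster* is a class of points that are $\le$-equivalent. We compare clusters with points and with each other by $\le$. A cluster is *stable* if it meets $M$. By (2), a stable cluster is upward closed under $\preceq$.

For a cluster $D$, let $D^+$ be the set of points outside $D$ that are $\preceq$-above a point of $D$. These points lie strictly $\le$-above $D$. If $D$ is stable, then $D^+$ is empty.

The next lemma makes every point of $D$ occur densely, while preserving its own set of $\preceq$-successors in $D^+$. This is the only use of the selector in the construction.

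**Lemma 5.** For each cluster $D$ there are a product $\Pi_D$ of $\aleph_1$ factors, each equal to $2$ or $\Omega$, a closed set $K_D\subseteq\Pi_D$, and a $(\tau_1,\preceq)$-morphism $h_D:K_D\to V$ such that:

1. all values of $h_D$ lie in $D\cup D^+$;
2. for each $c\in D$, the set $h_D^{-1}(c)$ is nonempty and dense in $h_D^{-1}(D)$;
3. if $h_D(y)=v\notin D$, then $v\preceq h_D(y')$ for all $y'\in K_D$ in some $\tau_0$-neighborhood of $y$;
4. if $D$ is stable, then $K_D=\Pi_D$.

*Proof.* Say that a binary array $x$, indexed by pairs $(v,\alpha)$ with $\alpha<\omega_1$, *claims* $v$ if $x(v,\alpha)=1$ for some $\alpha$.

Let $K$ consist of those $x\in2^{D\times\omega_1}$ whose claimed points form a $\preceq$-chain and which satisfy $x(v,0)=1$ for some $v$. Let $k(x)$ be the largest claimed point. The set $K$ is closed, and so is $\{x\in K:k(x)\preceq v\}$ for every $v\in V$.

The map $k$ is a $(\tau_1,\preceq)$-morphism of $K$ onto $D$, with $\preceq$ restricted to $D$. For the forth condition, fix a room that claims $k(x)$. For the back condition, claim the desired point in a room that has not been fixed.

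If $D$ is stable, use Lemma 4 to replace $K$ by the whole cube and $k$ by its extension. The values remain in $D$.

A point $y$ of $\Pi_D$ consists of

- a point $a\in2^\omega$;
- arrays $x_n\in2^{D\times\omega_1}$ for $n<\omega$;
- an array $t\in2^{D^+\times\omega_1}$;
- sequences $u_{v,\alpha}\in\Omega^\omega$ for $(v,\alpha)\in D^+\times\omega_1$.

Put $y\in K_D$ if all $x_n$ lie in $K$, the points claimed by $t$ form a $\preceq$-chain, and
$$t(v,\alpha)=1\ \text{ implies that }\ (a,u_{v,\alpha})\in Z_\alpha\ \text{ and }\ k(x_n)\preceq v\text{ for all }n\in N_\alpha. \tag{3}$$
These conditions are closed, and item 4 holds.

Let $b(y)$ be the unique $b\in D$ with $\{n:k(x_n)=b\}\in U_a$. By (3) and (S1), $b(y)$ is $\preceq$-below every point claimed by $t$. Let $h_D(y)$ be the largest point claimed by $t$, or $b(y)$ if $t=0$. Item 1 is immediate. For item 3, fix a room in which $t$ claims $v$.

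*Forth.* Fix $a$. For each $n$, fix countably many rooms that ensure $k(x_n)\preceq k(x_n')$. If $t\ne0$, also fix a room that claims $h_D(y)$. Only countably many rooms have been fixed. Every $y'\in K_D$ that agrees with $y$ on them satisfies $b(y)\preceq b(y')$, and hence $h_D(y)\preceq h_D(y')$.

*Back.* Let $h_D(y)\preceq v$, let $F$ be a countable set of rooms, and put $N=\{n:k(x_n)=b(y)\}$.

If $v\in D$, then $t=0$. For each $n\in N$, change $x_n$ outside $F$ to a point of $K$ with $k$-value $v$. The resulting point lies in $K_D$ and has value $v$.

If $v\notin D$, then $v\in D^+$. By (S2), there is an $\alpha$ with $a\in P_\alpha$ and $N_\alpha\subseteq N$ such that $F$ contains neither the room $t(v,\alpha)$ nor a room of $u_{v,\alpha}$. Set $t(v,\alpha)=1$, and choose $u_{v,\alpha}$ with $(a,u_{v,\alpha})\in Z_\alpha$. The resulting point lies in $K_D$ and has value $v$.

*Item 2.* Taking $t=0$ and $k(x_n)=c$ for all $n$ shows that $h_D^{-1}(c)$ is nonempty. Now let $h_D(y)\in D$, so that $t=0$, and let $F$ be finite. Choose $j$ such that $F$ contains no room of any $x_n$ with $n\ge j$. By (S3), change $a$ outside $F$ so that $\{n:n\ge j\}\in U_a$. Replace each $x_n$ with $n\ge j$ by a point of $K$ with $k$-value $c$. The resulting point lies in $K_D$ and has value $c$. ∎

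By items 2 and 3, whenever $D\le D'$ are clusters,
$$\{y\in K_D:h_D(y)\le D'\}\ \text{ is nonempty and closed.} \tag{4}$$

### 6.4 Joining the Clusters

Fix $v_0\in V$. An *address* is a sequence
$$\sigma=(D_0,n_1,D_1,\dots,n_l,D_l),$$
where $D_0<\dots<D_l$ are clusters, $v_0\in D_0$, and $n_1,\dots,n_l<\omega$. Write $D(\sigma)=D_l$. The addresses form a countable tree of finite height. Order the children of each non-leaf address in type $\omega$.

To each address $\rho$ we assign one binary room $z(\rho)$ and a *block* $y_\rho\in\Pi_{D(\rho)}$. Let $\Pi$ be the resulting product. It has $\aleph_1$ factors, and we write its points as $(z,y)$.

The array $z$ determines an address $\mathrm{ad}(z)$. Start at the root, and move to the first child $\rho$ with $z(\rho)=1$ for as long as there is one. Fixing finitely many rooms of $z$ ensures that $\mathrm{ad}(z')$ extends $\mathrm{ad}(z)$.

A prefix $\rho$ of $\sigma$, possibly $\sigma$ itself, is *live in* $\sigma$ if no cluster of $\sigma$ from $D(\rho)$ onward, including $D(\rho)$, is stable. Let $K^\sigma$ be the set of all $y$ such that, for each $\rho$ live in $\sigma$,

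- $y_\rho\in K_{D(\rho)}$, and
- if $\rho\ne\sigma$, then $h_{D(\rho)}(y_\rho)\le D'$, where $D'$ is the next cluster of $\sigma$.

By (4) and Lemma 5, $K^\sigma$ is a product of nonempty closed sets, one for each block. Its factor at $\sigma$ is $K_{D(\sigma)}$, whether or not $D(\sigma)$ is stable. Thus $y\mapsto h_{D(\sigma)}(y_\sigma)$ is a $(\tau_1,\preceq)$-morphism on $K^\sigma$. Extend it by Lemma 4 to a morphism $f_\sigma$ defined for all $y$, and put
$$f(z,y)=f_{\mathrm{ad}(z)}(y).$$

The construction gives three facts.

- **(F1)** Each value of $f_\sigma$ is $\preceq$-above a point of $D(\sigma)$.
- **(F2)** If $y\notin K^\sigma$, then $f_\sigma(y)\in M$.
- **(F3)** If $\sigma$ is live in $\sigma'$, then $K^{\sigma'}\subseteq K^\sigma$.

Since $z$ has only countably many rooms, $f$ is a $(\tau_1,\preceq)$-morphism. It takes the value $v_0$ by item 2 of Lemma 5. The next two lemmas show that it is also a $(\tau_0,\le)$-morphism. In both proofs, we put $\sigma=\mathrm{ad}(z)$, $D=D(\sigma)$, and $v=f(z,y)$.

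**Lemma 6.** The map $f$ satisfies the forth condition for $(\tau_0,\le)$.

*Proof.* Consider only points $(z',y')$ such that $\sigma'=\mathrm{ad}(z')$ extends $\sigma$, and put $v'=f(z',y')$. By (F1), every cluster of $\sigma'$ is $\le v'$. This settles the case $v\in D$, so assume $v\notin D$.

By (F1) and (2), $v\le m$ for every $m\in M$ with $D\le m$. Hence $v\le v'$ if $v'\in M$. The same holds if $\sigma$ is not live in $\sigma'$, because then some cluster of $\sigma'$ contains such an $m$.

By (F2) and (F3), the only remaining case is that $\sigma$ is live in $\sigma'$ and $y'\in K^{\sigma'}\subseteq K^\sigma$.

If $y\notin K^\sigma$, exclude this case by choosing a neighborhood of $y$ disjoint from $K^\sigma$. If $y\in K^\sigma$, use item 3 of Lemma 5 to ensure that $v\preceq h_D(y'_\sigma)$. When $\sigma'=\sigma$, the point $h_D(y'_\sigma)$ equals $v'$. Otherwise it is $\le$ the next cluster of $\sigma'$, which is $\le v'$. In both cases $v\le v'$. ∎

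**Lemma 7.** The map $f$ satisfies the back condition for $(\tau_0,\le)$.

*Proof.* Let $v\le c$, and let $F$ be a finite set of rooms.

*Case I: $c\in D$.* Then $v\in D$. Also $y\in K^\sigma$: otherwise (F2) would make $D$ stable, and then $K^\sigma$ would contain every $y$. By item 2 of Lemma 5, we can change $y_\sigma$ outside $F$ to obtain the value $c$.

*Case II: $c\notin D$.* Extend $\sigma$ to an address $\sigma'$ by appending the cluster of $v$ and then the cluster of $c$, omitting repetitions. Let $\rho_1$ be the first new prefix. Choose its last index so that $F$ contains no room assigned to $\rho_1$ or to any extension of $\rho_1$.

Let $z'$ be $1$ at the new prefixes of $\sigma'$, be $0$ at all other extensions of $\rho_1$, and agree with $z$ elsewhere. Since $z$ vanishes at all children of $\sigma$, we have $\mathrm{ad}(z')=\sigma'$.

For each new prefix $\rho$, choose $y'_\rho\in K_{D(\rho)}$ with value in $D(\rho)$, and with value $c$ if $\rho=\sigma'$. Leave the other blocks unchanged. The point $(z',y')$ agrees with $(z,y)$ on $F$. It suffices to show that $y'\in K^{\sigma'}$.

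The conditions for the new prefixes hold by construction. If $\sigma$ is not live in $\sigma'$, there are no other conditions. If it is live, then the cluster of $v$ is not stable, so $v\notin M$. By (F2), $y\in K^\sigma$, and therefore $h_D(y_\sigma)=v$. The cluster following $D$ in $\sigma'$ contains $v$ or $c$, so it is $\ge v$. Thus the conditions for the old prefixes hold as well. ∎

### 6.5 The Evidence Model

We can now prove Theorem 3. By Theorem 2, $\varphi$ fails at a point $v_0$ of a model on a confluent frame $V$. By Lemma 3, there is a selector of length $\omega_1$ over $\Omega$, where $\Omega=\omega$ for part 1 and $\Omega=2$ for part 2.

Identify points of $V$ that are $\preceq$-equivalent. The quotient satisfies (2), so the preceding construction gives a map $\bar f$ into it that is a morphism of both kinds and reaches the class of $v_0$.

Choose disjoint uncountable sets $T_n\subseteq\omega_1$ for $n<\omega$. For $x'\in2^{\omega_1}$, let $g(x')=n$ if $x'$ differs from the indicator of $T_n$ in only countably many places. Let $g(x')=0$ if there is no such $n$. Every fiber of $g$ is $\tau_1$-dense.

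Enumerate each $\preceq$-equivalence class by $\omega$, allowing repetitions. Let $f(x,x')$ be element number $g(x')$ of the class $\bar f(x)$. Then $f$ is both a $(\tau_0,\le)$-morphism and a $(\tau_1,\preceq)$-morphism into $V$, and it takes the value $v_0$.

Let $\Pi$ now denote the domain of $f$, and put
$$W=\{(x,v):x\in\Pi,\ v\approx f(x)\}.$$
Two worlds are $\sim_e$-equivalent if their first components agree at coordinate $e$. A variable is true at $(x,v)$ if it is true at $v$. This model is independent and has $\aleph_1$ rooms, each with outcome set $2$ or $\Omega$.

By induction on $\psi$, we have $(x,v)\Vdash\psi$ if and only if $v\Vdash\psi$. For $\mathsf O$, the worlds with record $x$ correspond exactly to the $\approx$-class of $v$. For $\mathsf A$ and $\mathsf C$, use the forth and back conditions, together with the invariance of $\le$ and $\preceq$ under $\approx$. Thus $\varphi$ fails in this model. ∎

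**Remark 1.** In ZFC, the original system of [12] is complete for hotel models with countably many rooms. Omit $\mathsf C$, $\preceq$, and $\Delta$ from the proof of Theorem 2. This refutes any non-theorem at the root of a finite frame with ${\approx}\subseteq{\le}$. The Cantor space has a $(\tau_0,\le)$-morphism onto every finite rooted preorder [1, 11], so the definition of $W$ above applies.

## 7 Incompleteness

For a formula $\xi$ and variables $q_0,q_1$, put
$$\lambda_i=\hat{\mathsf C}(\hat{\mathsf A}q_i\wedge\neg\xi),\qquad \mathsf A_\xi\psi=\mathsf A(\xi\to\psi),$$
and let $\beta(\xi)$ be the formula
$$\big(\xi\wedge\mathsf A_\xi(\lambda_0\vee\lambda_1)\big)\to\hat{\mathsf A}\big(\xi\wedge(\mathsf A_\xi\lambda_0\vee\mathsf A_\xi\lambda_1)\big).$$
Informally, if $\lambda_0$ and $\lambda_1$ cover $\xi$, then one of them contains a nonempty relatively open part of $\xi$. We use two instances:
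$$\theta=\beta\big(\hat{\mathsf A}(\hat{\mathsf C}\mathsf Cp\wedge\hat{\mathsf C}\mathsf C\neg p)\big),\qquad \eta=\beta(\hat{\mathsf A}p).$$

**Theorem 4.** The following statements are equivalent.

1. $\min\{\mathfrak r,\mathfrak d\}=\aleph_1$.
2. The system is complete for hotel models.
3. The system is complete for finitary independent models.
4. Formula $\theta$ fails in some finitary independent model.

**Theorem 5.** Formula $\eta$ is true at all worlds of a given hotel under all valuations if and only if the hotel has fewer than $\min\{\mathfrak r,\mathfrak d\}$ rooms.

The first lemma explains the choice of $\xi$ in $\theta$. It gives a bound of $\aleph_1$ that holds however many rooms there are.

**Lemma 8.** In a finitary independent model, $\hat{\mathsf A}(\hat{\mathsf C}\mathsf Cp\wedge\hat{\mathsf C}\mathsf C\neg p)$ defines a closed set whose complement is a union of at most $\aleph_1$ clopen sets.

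*Proof.* First we show that $\mathrm{cl}_1G$ is $\tau_2$-open whenever $G$ is $\tau_1$-open. Let $x\in\mathrm{cl}_1G$. Build an increasing chain of countable sets $J_\alpha$ for $\alpha<\omega_1$, taking unions at limits. At step $\alpha$, choose $g_\alpha\in G$ that agrees with $x$ on $J_\alpha$. Choose $J_{\alpha+1}$ so that agreement with $g_\alpha$ on it implies membership in $G$. Let $J$ be the union of the chain.

Suppose that $y$ agrees with $x$ on $J$ and that $F$ is countable. Then $F\cap J\subseteq J_\alpha$ for some $\alpha$. The $J$-splice of $g_\alpha$ and $y$ lies in $G$ and agrees with $y$ on $F$. Hence $y\in\mathrm{cl}_1G$, as required.

It follows that the formula in the lemma defines $X=\mathrm{cl}_0H$ for a $\tau_2$-open set $H$. Build sets $\varnothing=I_0\subseteq I_1\subseteq\cdots$ of size at most $\aleph_1$. For each finite assignment $s$ to rooms in $I_n$ that extends to a point of $H$, choose such a point $g_s$. Put into $I_{n+1}$ at most $\aleph_1$ rooms such that agreement with $g_s$ on them implies membership in $H$. Let $I=\bigcup_nI_n$.

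Suppose that $x\in X$, that $y$ agrees with $x$ on $I$, and that $F$ is finite. For $s=x{\restriction}(F\cap I)$, the $I$-splice of $g_s$ and $y$ lies in $H$ and agrees with $y$ on $F$. Thus $y\in X$.

So membership in the closed set $X$ depends only on the rooms in $I$. Its complement is therefore a union of basic open sets involving only these rooms, and there are at most $\aleph_1$ such sets. ∎

**Lemma 9.** Let $Q_0$ and $Q_1$ be dense subsets of a nonempty compact metric space. The space cannot be covered by fewer than $\mu$ closed sets, each disjoint from $Q_0$ or from $Q_1$.

*Proof.* For each nonempty binary word $s$ ending in $i$, choose $d_s\in Q_i$ as follows. Words of length one receive arbitrary such points. Put $d_{si}=d_s$ if $s$ ends in $i$. Otherwise choose $d_{si}\in Q_i$ within distance $2^{-|s|}$ of $d_s$.

The map $x\mapsto\lim_nd_{x\restriction n}$ is continuous on $2^\omega$, and it sends sequences that are eventually $i$ into $Q_i$. A cover as in the statement would therefore pull back to a cover of $2^\omega$ by closed sets $B_\alpha$, for $\alpha<\kappa<\mu$, where $B_\alpha$ contains no sequence that is eventually $i_\alpha$.

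There are finitely many words of length $n$, and $B_\alpha$ is closed. So there is $g_\alpha(n)>n$ such that no point of $B_\alpha$ is constantly $i_\alpha$ on $[n,g_\alpha(n))$. We may take $g_\alpha$ increasing.

Since $\kappa<\mathfrak d$, there is an increasing $h$ with $h(n)>n$ that is not eventually dominated by any $g_\alpha\circ g_\alpha$. Put $t_0=0$ and $t_{k+1}=h(t_k)$. Each set
$$S_\alpha=\{k:g_\alpha(t_k)\le t_{k+1}\}$$
is infinite. Otherwise, for all large $k$ and all $n\in[t_k,t_{k+1})$, we would have
$$h(n)\le t_{k+2}<g_\alpha(t_{k+1})\le g_\alpha(g_\alpha(t_k))\le g_\alpha(g_\alpha(n)).$$

Since $\kappa<\mathfrak r$, some $S\subseteq\omega$ splits every $S_\alpha$. Let $x$ be $1$ on $[t_k,t_{k+1})$ for $k\in S$, and $0$ elsewhere. For each $\alpha$, the sequence $x$ is constantly $i_\alpha$ on some interval $[t_k,g_\alpha(t_k))$. Thus $x$ lies in no $B_\alpha$, a contradiction. ∎

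**Lemma 10.** In a finitary independent model, suppose that $\xi$ defines a closed set $X$ whose complement is a union of fewer than $\mu$ clopen sets. Then $\beta(\xi)$ is true at every world.

*Proof.* Let $\hat{\mathsf A}q_i$ define the closed set $K_i$, and put $L_i=K_i\setminus X$. Then $\lambda_i$ defines $\mathrm{cl}_1L_i$. Since $\Pi$ is compact, each $L_i$ is a union of fewer than $\mu$ compact sets.

Suppose that $\beta(\xi)$ fails at some world. Intersecting $X$ with a small enough clopen neighborhood of its record gives a nonempty compact set $Y$ such that
$$Y\subseteq\mathrm{cl}_1L_0\cup\mathrm{cl}_1L_1\qquad\text{and each }Y\setminus\mathrm{cl}_1L_i\text{ is dense in }Y.$$

Build countable sets $\varnothing=J_0\subseteq J_1\subseteq\cdots$ as follows. Consider each $i<2$ and each finite assignment $s$ to rooms in $J_n$ that extends to a point of $Y$. Choose an extension $y_{s,i}\in Y\setminus\mathrm{cl}_1L_i$. Put into $J_{n+1}$ countably many rooms such that no point of $L_i$ agrees with $y_{s,i}$ on all of them.

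Let $\pi$ be the restriction map to $J=\bigcup_nJ_n$. The space $\pi Y$ is compact and metrizable. For each $i$, the set $Q_i$ of all points $\pi y_{s,i}$ is dense in $\pi Y$ and disjoint from $\pi L_i$.

Because $J$ is countable, $\pi(\mathrm{cl}_1L_i)=\pi L_i$. Hence $\pi Y\subseteq\pi L_0\cup\pi L_1$. This covers $\pi Y$ by fewer than $\mu$ compact sets, each disjoint from $Q_0$ or from $Q_1$, contrary to Lemma 9. ∎

**Lemma 11.** $\nvdash\theta$.

*Proof.* Take six points $b_0,b_1,v_0,v_1,m,m'$. Let $\preceq$ be the partial order generated by
$$b_i\preceq v_i\preceq m,\qquad b_i\preceq m'\qquad(i=0,1).$$
Let $\le$ be the preorder generated by $\preceq$ together with $b_0\le b_1\le b_0$ and $m\le m'\le m$. Let $\approx$ be equality. The $\preceq$-final points $m$ and $m'$ are $\le$-above every point, so the frame is confluent.

Make $p$ true only at $m$, and $q_i$ true only at $v_i$. Then $\mathsf Cp$ holds only at $m$, and $\mathsf C\neg p$ holds only at $m'$. Hence the formula $\xi$ used in $\theta$ holds exactly at $b_0$ and $b_1$. Formula $\lambda_i$ holds exactly at $b_i$ and $v_i$.

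At both $b_0$ and $b_1$, formula $\mathsf A_\xi(\lambda_0\vee\lambda_1)$ is true, while $\mathsf A_\xi\lambda_0$ and $\mathsf A_\xi\lambda_1$ are false. Thus $\theta$ fails at $b_0$, and Theorem 2 applies. ∎

*Proof of Theorem 4.* Statement 1 implies statement 2 by Theorem 3. Statement 2 implies statement 3 because hotel models are finitary. Statement 3 implies statement 4 by Lemma 11. Finally, if $\mu>\aleph_1$, then Lemmas 8 and 10 show that statement 4 is false. ∎

*Proof of Theorem 5.* A hotel with fewer than $\mu$ rooms has fewer than $\mu$ basic open sets, so Lemma 10 applies.

Suppose that there are at least $\mu$ rooms, and take a selector of length $\mu$ over $2$. Its sets $P_\alpha$ are closed by compactness. Use disjoint sets of rooms to record $a\in2^\omega$, $x\in2^\omega$, and $t\in2^{2\times\mu}$.

Let $p$ define the closed set $X$ given by $t=0$. Let $q_i$ define the closed set $K_i$ given by two conditions:

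- $t(1-i,\alpha)=0$ for all $\alpha$;
- if $t(i,\alpha)=1$, then $a\in P_\alpha$ and $x$ is constantly $i$ on $N_\alpha$.

Let $b\in\{0,1\}$ be the value that $x$ takes on a set in $U_a$. It depends on only countably many rooms. By (S1), $b=i$ throughout $K_i\setminus X$, and hence throughout its $\tau_1$-closure. Conversely, by (S2), every point of $X$ with $b=i$ lies in that closure: set a suitable $t(i,\alpha)$ to $1$ outside any given countable set of rooms.

Thus, on $X$, formula $\lambda_i$ says exactly that $b=i$. By (S3), both values of $b$ occur densely in $X$. Therefore $\eta$ fails at every world with record in $X$. ∎

**Corollary 1.** If ZFC is consistent, then it neither proves nor refutes completeness of the system for hotel models. Moreover, the theorems of the system are then exactly the formulae that ZFC proves to be valid in all hotel models.

*Proof.* Both $\mu=\aleph_1$ and $\mu>\aleph_1$ are consistent relative to ZFC, so the first claim follows from Theorem 4. Theorems of the system are provably valid by Theorem 1. A non-theorem has a finite countermodel by Theorem 2. By Theorem 3, ZFC together with the Continuum Hypothesis then proves that it fails in a hotel model. So ZFC cannot prove it valid. ∎

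## 8 Conclusion

Independence of evidence becomes visible once knowledge from countably many observations can be expressed. If observations may have countably many outcomes, Confluence accounts for all the new laws. If they are yes-or-no observations, it accounts for all of them exactly when $\min\{\mathfrak r,\mathfrak d\}=\aleph_1$.

We have not axiomatized the logic of hotel models when $\min\{\mathfrak r,\mathfrak d\}>\aleph_1$. It remains open whether that logic is decidable, and whether it is the same in all universes of set theory that satisfy this inequality.
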